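# Sharp representation results for qualified inequality systems with DC functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas-type theorem of Boţ, Hodrea and Wanka for DC inequalities assumes a Slater-type condition for every linearization of the constraints. We ask which sets can be described under this assumption when auxiliary variables are allowed. For the strict form of the condition, with real-valued functions and a compact convex ground set, the projections of the solution sets to $\mathbb R^n$, $n\ge2$, are exactly the nonempty compact sets with connected interior and the cone property. One inequality and $2n-1$ auxiliary variables always suffice, and this number of variables cannot be lowered. For $0<\alpha\le1$, we show that $k$ auxiliary variables suffice for all compact connected $C^{1,\alpha}$ domains if and only if $k>2(n-1)(1-\alpha)/(1+\alpha)$.

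**Key Words.** DC functions, constraint qualification, Farkas-type results, auxiliary variables, cone property

## 1 Introduction

Every nonempty closed subset of $\mathbb R^n$ is the solution set of one DC inequality, because its squared distance function is a difference of convex functions (see [2]). Duality theory, however, needs descriptions which fulfill a constraint qualification. Martínez-Legaz and Volle [10] decomposed a DC system into the convex systems obtained by linearizing its concave parts. Boţ, Hodrea and Wanka [4] used this decomposition to prove a Farkas-type theorem, assuming a Slater-type condition for *all* these convex systems. This assumption is demanding: we shall see that no description of a spherical shell in its own variables satisfies it. Later authors have worked with other qualifications (see, for instance, [5]), but it seems not to have been asked which sets the original one admits.

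Whether an inequality holds on a set does not change when the set is written as a projection. We therefore study the projections to $\mathbb R^n$, $n\ge2$, of solution sets of qualified systems. For the strict form of the qualification, with real-valued functions and a compact convex ground set, we prove that they are the nonempty compact sets with connected interior which have the cone property known from the theory of Sobolev spaces.

We also determine how many auxiliary variables are needed. All compact connected $C^{1,\alpha}$ domains can be described with $k$ of them if and only if
$$k>2(n-1)\,\frac{1-\alpha}{1+\alpha}.$$
Here $0\le\alpha\le1$, and $\alpha=0$ stands for Lipschitz domains. The construction uses a single inequality. The lower bound includes the case of equality and holds in the full setting of [4], with any number of extended real-valued constraints. As a special case, every Lipschitz function on $[0,1]^d$ is the optimal value function of a parametric DC program in $2d+1$ variables, and $2d$ variables are not enough.

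The closest geometric results known to us use no auxiliary variables. Pokorný, Rataj and Zajíček [13] study sublevel sets of DC functions at weakly regular values, and Zhang [18] compares the homotopy types of the sublevel sets of a DC function and of its dual. The loss of smoothness under projection was studied for convex bodies by Kiselman [9], and a representability question for mixed-integer convex systems is treated in [17].

Our methods borrow from the literature on Sard's theorem, which was proved for DC functions of two variables in [12]. Coding a cube by a Cantor set goes back to the counterexamples of Whitney [16] and Kaufman [8], and the density argument in Lemma 2.3 is of the kind used by Bates [3]. We also use Minty's change of variables [11].

Section 2 contains the definitions. We construct qualified systems in section 3 and prove the lower bounds in section 4. The main results follow in section 5, and section 6 treats some special cases.

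## 2 Notations and preliminaries

We use the notation of [15] for conjugates, subdifferentials, domains, epigraphs and relative interiors. The indicator function of $X$ is $\delta_X$, and $f_X^*=(f+\delta_X)^*$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $\operatorname{vol}$ for the Lebesgue measure. Cubes are compact and have nonempty interior.

Throughout, $n\ge2$ and $d=n-1$. Points of $\mathbb R^n$ are written $x=(z,t)\in\mathbb R^d\times\mathbb R$. For $\xi=(x,u)\in\mathbb R^n\times\mathbb R^k$ we put $\pi(\xi)=x$.

As in [4], consider the system
$$(\Sigma)\qquad \xi\in X,\quad g_i(\xi)-h_i(\xi)\le0,\quad i=1,\dots,m,$$
where $X\subseteq\mathbb R^{n+k}$ is convex, $g_i,h_i$ are proper convex functions and $(+\infty)-(+\infty)=+\infty$. We assume that the solution set $\mathcal F$ is nonempty and that each $h_i$ is subdifferentiable on it.

For $y^*\in\prod_{i=1}^m\operatorname{dom}(h_i^*)$ let
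$$\ell_i(\xi)=\xi^Ty_i^*-h_i^*(y_i^*),\qquad C(y^*)=\{\xi\in X:\ g_i(\xi)\le\ell_i(\xi),\ i=1,\dots,m\}.$$
We have $\ell_i\le h_i$, with equality at $\xi$ when $y_i^*\in\partial h_i(\xi)$. This gives the decomposition of [10] (see [4, Lemma 3.1]),
$$\mathcal F=\bigcup_{y^*}C(y^*).\tag{1}$$
For real-valued objective functions, the qualification in [4] reads as follows.

$(CQ_{y^*})$ There is $\xi'\in\operatorname{ri}(X)\cap\bigcap_i\operatorname{ri}(\operatorname{dom}(g_i))$ such that $g_i(\xi')\le\ell_i(\xi')$ for all $i$, with strict inequality whenever $g_i$ is not affine.

**Definition 2.1** The system $(\Sigma)$ is a *qualified lift* of $S\subseteq\mathbb R^n$ with $k$ auxiliary variables if $\pi(\mathcal F)=S$ and $(CQ_{y^*})$ holds for every $y^*\in\prod_i\operatorname{dom}(h_i^*)$. It is a *Slater lift* if, in addition, $X$ is compact with nonempty interior, all $g_i,h_i$ are real-valued on $\mathbb R^{n+k}$, and $\xi'$ can always be chosen so that all $m$ inequalities are strict.

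**Definition 2.2** A compact set $S$ has the *cone property* if there are $M,\rho>0$ such that every point of $S$ is the apex of a congruent copy of $\{(z,t):M|z|\le t\le\rho\}$ contained in $S$.

Let $\mathcal C_0$ be the class of Lipschitz functions on $\mathbb R^d$. For $0<\alpha\le1$, let $\mathcal C_\alpha$ be the class of differentiable functions with bounded and $\alpha$-Hölder gradient. An *$\alpha$-domain* is the closure of a nonempty bounded connected open set, provided that near each boundary point it coincides, in suitable Cartesian coordinates, with the epigraph of a function in $\mathcal C_\alpha$. Every $\alpha$-domain has connected interior and the cone property.

We end this section with a known fact of Sard type (cf. [3]).

**Lemma 2.3** Let $W\subseteq\mathbb R^{2d}$ be bounded and let $\Phi:W\to\mathbb R^d$ satisfy $|\Phi(w)-\Phi(w')|\le C|w-w'|^2$. Then $\operatorname{vol}\Phi(W)=0$.

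**Proof.** Extending $\Phi$ by continuity, we may assume $W$ compact. The part of $W$ in a ball of radius $r$ has an image of measure $O(r^{2d})$, so null sets have null images.

Fix an integer $J\ge1$. If $w$ is a density point of $W$ and $r$ is small, every point of $B(w,r)$ is within $r/J$ of $W$. Each $w'\in W\cap B(w,r)$ can then be reached from $w$ by $J$ steps in $W$ of length at most $3r/J$. Hence $|\Phi(w')-\Phi(w)|\le9Cr^2/J$. By Vitali's theorem, disjoint balls of this kind with radii at most $1$ cover almost all of $W$. Thus $\operatorname{vol}\Phi(W)=O(J^{-d})$, and we let $J\to\infty$. □

## 3 Construction of Slater lifts

In this section $0\le\alpha<1$ and
$$k>2d\,\frac{1-\alpha}{1+\alpha}.\tag{2}$$
Our first aim is a single convex function whose multiples, after subtracting affine functions, touch every member of $\mathcal C_\alpha$ from above at each point of a cube. The next lemma supplies its values and slopes.

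**Lemma 3.1** For every cube $I\subseteq\mathbb R^d$ there are bounded maps $v:I\to\mathbb R$, $p:I\to\mathbb R^d$ and $w:I\to\mathbb R^k$ such that, for all $z,z'\in I$,
$$v(z')-v(z)-p(z)^T(z'-z)+|w(z')-w(z)|^2\ge|z'-z|^{1+\alpha}.\tag{3}$$

**Proof.** By translation and scaling we may take $I=[0,1]^d$. Let $\varepsilon_0\in(0,1/2]$ be a small constant depending only on $d$, and let $B$ be a large integer. Put $A=1$ if $\alpha=0$, and $A=\lfloor(\varepsilon_0B^\alpha)^{1/(1-\alpha)}\rfloor$ otherwise. Set
$$\lambda=\frac1{AB},\qquad\mu=\lambda^\alpha,\qquad\sigma=\lambda^{(1+\alpha)/2}.$$
For $\alpha>0$ we have $\lambda\le\mu\le\varepsilon_0/A$. In both cases $1/\lambda$ has the order $B^{1/(1-\alpha)}$, so (2) gives $\sigma^{-k}/B^d\to\infty$ as $B\to\infty$. We fix $B$ such that $\sigma\le1/2$ and there is an injection
$$\iota:\{0,\dots,B-1\}^d\to3\sigma\mathbb Z^k\cap[0,1]^k.$$

A *digit* is a pair $(s,b)$ with $s\in\{0,\frac1A,\dots,\frac{A-1}A\}^d$ and $b\in\{0,\dots,B-1\}^d$. To each infinite sequence of digits we attach $z,p,v,w$ by iterating
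$$z=s+\lambda b+\lambda\bar z,\qquad p=s+\mu\bar p,\qquad v=\tfrac12|s|^2+\lambda s^T\bar z+\lambda\mu\bar v,\qquad w=\iota(b)+\sigma\bar w.$$
Here $(s,b)$ is the first digit, and a bar refers to the sequence with this digit deleted. For $\alpha=0$ we take $p=0$ and $v=0$. Then $z$ runs over all of $I$, $w\in[0,2]^k$, and $p,v$ are bounded in terms of $d$ alone.

For two sequences put $D=v'-v-p^T(z'-z)$. If $b=b'$, expanding gives
$$D=\tfrac12|s'-s|^2+(s'-s)^T(\lambda\bar z'-\mu\bar p)+\lambda\mu\bar D.$$
Suppose $b=b'$ and $s\ne s'$. Then $\alpha>0$ and $\lambda\le\mu\le\varepsilon_0|s'-s|$, so for small $\varepsilon_0$ we get $D\ge\frac14|s'-s|^2\ge1/(4A^2)$. If $b\ne b'$, then $|w'-w|\ge3\sigma-2\sigma=\sigma$.

Since $D$ is bounded, we can choose first $K_1$ and then $K_2$ so large that
$$K_1D+K_2|w'-w|^2\ge|z'-z|^{1+\alpha}$$
whenever the first digits differ. Prefixing a common digit multiplies all three terms by $\lambda^{1+\alpha}$, so the inequality holds for all pairs of sequences. Choose one sequence for each $z\in I$ and replace $v,p,w$ by $K_1v,K_1p,\sqrt{K_2}\,w$. □

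**Theorem 3.2** For every cube $I$ there are a convex function $G:\mathbb R^d\times\mathbb R^k\to\mathbb R$ and a closed ball $U\subseteq\mathbb R^k$ with the following property. For each $f\in\mathcal C_\alpha$ there are $L>0$ and affine functions $\ell_{z_0}$, $z_0\in I$, with uniformly bounded coefficients, such that
$$LG(z,u)-\ell_{z_0}(z,u)\ge f(z)\quad\text{for all }(z,u),\tag{4}$$
with equality at some point of $\{z_0\}\times U$.

**Proof.** Take $v,p,w$ from Lemma 3.1 and a ball $U\supseteq w(I)$. Put
$$e_{z_0}(z,u)=v(z_0)+p(z_0)^T(z-z_0)+2w(z_0)^Tu-|w(z_0)|^2,$$
$$G(z,u)=\sup_{z_0\in I}\{e_{z_0}(z,u)+|z-z_0|^{1+\alpha}\}.$$
This function is real-valued and convex, and (3) says that $G=e_{z_0}$ at $(z_0,w(z_0))$.

Let $a_{z_0}$ be the constant $f(z_0)$ if $\alpha=0$, and the first-order Taylor polynomial of $f$ at $z_0$ otherwise. For some $L$ we have $f(z)\le a_{z_0}(z)+L|z-z_0|^{1+\alpha}$ for all $z,z_0$. Take $\ell_{z_0}=Le_{z_0}-a_{z_0}$. □

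The qualification has to hold on the whole convex set $\operatorname{dom}(h_1^*)$, not only at the slopes used to cover $S$. The next lemma achieves this without further variables.

**Lemma 3.3** Let $S$ be a nonempty compact set with connected interior, contained in the interior of a closed ball $D$. Let $\Psi_1,\dots,\Psi_r:\mathbb R^n\times\mathbb R^k\to\mathbb R$ be convex in the first argument and concave in the second. Let $\mathcal G$ be a family of functions
$$\varphi(x)=\Psi_l(x,y)-p^Tx+c,$$
whose parameters $(p,y)$ lie in a bounded set. Assume that

(a) every $\varphi\in\mathcal G$ is nonnegative on $D\setminus S$;

(b) $\sup_{\varphi\in\mathcal G}\min_D\varphi<0$;

(c) for every $x\in S$ there is $\varphi\in\mathcal G$ with $\varphi(x)\le0$.

Then $S$ has a Slater lift with one inequality and $k$ auxiliary variables.

**Proof.** The $\Psi_l$ are Lipschitz on bounded sets [15, Theorem 35.1], so $\mathcal G$ is equi-Lipschitz on $D$. By (a) and (b) there is a finite set $P\subseteq\operatorname{int}(S)$ with $\sup_{\varphi}\min_P\varphi<0$.

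Choose finitely many open balls in $S$ whose union is connected and contains $P$. For each ball, with centre $o$ and radius $\rho$, add the function $|x-o|-\rho$ to $\mathcal G$, regarding it as a new $\Psi_l$. Call two members of $\mathcal G$ *linked* if both are at most $-3\delta$ at a common point of $D$. We fix $\delta>0$ so small that every member is linked to the function of some ball and the functions of intersecting balls are linked.

Choose $\eta>0$ such that changing $(p,y)$ by at most $2\eta$ in the maximum norm changes any member of $\mathcal G$ by at most $\delta$ on $D$. There is a finite list $\varphi_1,\dots,\varphi_N\in\mathcal G$, $N\ge2$, with parameters $(l_j,p_j,y_j,c_j)$, such that every member of $\mathcal G$ has, for some $j$, index $l_j$ and parameters $(p,y)$ within $\eta$ of $(p_j,y_j)$. By inserting functions of balls, with repetitions, we arrange that consecutive members of the list are linked.

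Let
$$s_j=(3j\eta,0,\dots,0)^T,\qquad Y=[2\eta,(3N+1)\eta]\times[-\eta,\eta]^{k-1}.$$
Take a smooth nonnegative partition of unity $(\chi_j)$ on $Y$, depending only on the first coordinate. We require $\chi_j=1$ where this coordinate is within $\eta$ of $3j\eta$, and $\chi_j=0$ where its distance from $3j\eta$ is at least $2\eta$. Define
$$\Theta(x,y)=\sum_{j=1}^N\chi_j(y)\big[\Psi_{l_j}(x,y_j+y-s_j)-p_j^Tx+c_j\big].$$

The function $\Theta$ is convex in $x$. Bound each bracket from above by a supporting affine function of $y$ and multiply by $\chi_j\ge0$. This shows that $\Theta(x,\cdot)$ is touched from above, at every point of $Y$, by a smooth function whose Hessian is bounded uniformly for $x\in D$. Hence, for some $M$, the function $\Theta(x,\cdot)-M|\cdot|^2$ is concave on $Y$ for all $x\in D$.

For $(p,y)\in K:=[-\eta,\eta]^n\times Y$ put
$$\kappa(p,y)=\sup_{x\in D\setminus S}\{p^Tx-\Theta(x,y)\},\qquad\varphi_{p,y}(x)=\Theta(x,y)-p^Tx+\kappa(p,y).$$
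On $D$, the function $\Theta(x,y)-p^Tx$ differs by at most $\delta$ from a convex combination of two linked members of $\mathcal G$. Thus $\kappa\le\delta$ and $\min_D\varphi_{p,y}\le-\delta$.

By construction $\varphi_{p,y}\ge0$ on $D\setminus S$. The set $\{x\in D:\varphi_{p,y}(x)\le0\}$ is the closure of $\{x\in D:\varphi_{p,y}(x)<0\}$, so it lies in $S$. These sets also cover $S$. Indeed, each $\varphi\in\mathcal G$ differs from some $\varphi_{p,y}$ by a constant. By (a) and the definition of $\kappa$ we have $\varphi_{p,y}\le\varphi$, and (c) applies.

Finally, define the real-valued convex functions
$$g_1(x,u)=\max_{y\in Y}\{\Theta(x,y)-M|y|^2+y^Tu\},$$
$$h_1(x,u)=\max_{(p,y)\in K}\{p^Tx+y^Tu-\kappa(p,y)-M|y|^2\}.$$
The function $\kappa(p,y)+M|y|^2$ is continuous on $K$, and it is convex as a supremum of convex functions. It therefore equals $h_1^*$ on $K$, and $\operatorname{dom}(h_1^*)=K$.

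Let $V\subseteq\mathbb R^k$ be a closed ball about $0$ whose radius exceeds a common Lipschitz constant of the functions $\Theta(x,\cdot)-M|\cdot|^2$ on $Y$, $x\in D$. For $x\in D$ and $(p,y)\in K$ we have
$$\min_{u\in V}\{g_1(x,u)-p^Tx-y^Tu+h_1^*(p,y)\}=\varphi_{p,y}(x).$$
The inequality "$\ge$" follows from the definition of $g_1$. Equality holds when $-u$ is a supergradient of $\Theta(x,\cdot)-M|\cdot|^2$ at $y$, and such a $u$ exists in $\operatorname{int}(V)$.

Take $X=D\times V$. By (1), $\pi(\mathcal F)=S$. Every $\varphi_{p,y}$ is negative at a point of $S\subseteq\operatorname{int}(D)$, so every linearized inequality holds strictly at a point of $\operatorname{int}(X)$. □

**Theorem 3.4** Assume (2). Let $S$ be an $\alpha$-domain or, if $\alpha=0$, any nonempty compact set with connected interior and the cone property. Then $S$ has a Slater lift with one inequality and $k$ auxiliary variables.

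**Proof.** We first cover $S$ by finitely many sets $\operatorname{epi}(f)\cap B(0,r)$, each in its own Cartesian coordinates, such that
$$f\in\mathcal C_\alpha,\qquad\operatorname{epi}(f)\cap B(0,3r)\subseteq S.$$
For an $\alpha$-domain this follows by compactness, with constant $f$ at interior points.

Under the cone property we follow Gagliardo's decomposition (see [1, Chapter IV]). After shrinking the cone, finitely many axis directions suffice. For one such cone $T=\{M|z|\le t\le\rho\}$, cover the compact set $\{x:x+T\subseteq S\}$ by finitely many nonempty compact subsets $A$ of diameter at most $r=\rho/4$. Place the origin in $A$ and put
$$f(z)=\min_{(z',t')\in A}\{t'+M|z-z'|\}.$$
Then $A\subseteq\operatorname{epi}(f)\cap B(0,r)$ and $\operatorname{epi}(f)\cap B(0,3r)\subseteq A+T\subseteq S$.

Now fix a ball $D$ containing $S$ in its interior. For each set of the cover, apply Theorem 3.2 with $I=[-r,r]^d$ and consider
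$$\varphi_{z_0}(x)=\min_{u\in U}\{LG(z,u)-\ell_{z_0}(z,u)\}-t+L'\max\{0,|x|-2r\},\qquad z_0\in I.$$
These functions have the form required in Lemma 3.3, because $\min_{u\in U}\{LG(z,u)-y^Tu\}$ is convex in $z$ and concave in $y$.

A point of $D\setminus S$ satisfies $t<f(z)$ or $|x|>3r$. Hence (4) gives (a) when $L'$ is large. If $(z_0,t_0)\in\operatorname{epi}(f)\cap B(0,r)$, then $\varphi_{z_0}(z_0,t_0)\le0$ and $\varphi_{z_0}(z_0,t_0+r)\le-r$. Keeping only those $z_0$ which occur in this way, we obtain (b) and (c). □

## 4 Lower bounds for the number of auxiliary variables

We now consider arbitrary qualified lifts of sets $S$ satisfying
$$\{(z,f(z)):z\in[0,1]^d\}\subseteq S\subseteq\operatorname{epi}(f).\tag{5}$$
The first lemma shows that a touching property like (4) is unavoidable.

**Lemma 4.1** Let $f$ be Lipschitz, and let a set $S$ satisfying (5) have a qualified lift with $k$ auxiliary variables. Then there are a cube $I$, a proper lower semicontinuous convex function $G$ on $\mathbb R^d\times\mathbb R^k$ with bounded domain, a number $N\ge1$ and a Borel map $z_0\mapsto(u_0,p,y,\theta)$ on $I$ such that
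$$(z_0,u_0)\in\operatorname{dom}(G),\qquad|p|,|y|\le N,\qquad1/N\le\theta\le N,$$
and, for all $(z,u)$,
$$G(z,u)\ge G(z_0,u_0)+p^T(z-z_0)+y^T(u-u_0)+\theta\big(f(z)-f(z_0)\big).\tag{6}$$

**Proof.** Consider the convex function
$$F=\delta_X+\max\Big\{\sum_jh_j,\ \max_i\Big(g_i+\sum_{j\ne i}h_j\Big)\Big\}.$$
It is $+\infty$ outside $X'=X\cap\bigcap_i\operatorname{dom}(g_i)$. Fix $z_0\in[0,1]^d$, a point $\xi_0=(z_0,f(z_0),u_0)\in\mathcal F$ and $y_i^*\in\partial h_i(\xi_0)$. With $\ell=\sum_i\ell_i$ we have $F(\xi_0)=\ell(\xi_0)$ and
$$F-\ell\ge r:=\max\{0,g_1-\ell_1,\dots,g_m-\ell_m\}.$$

We next prove an error bound for $C(y^*)$, combining the arguments of [7] and [14]. The point $\xi'$ in $(CQ_{y^*})$ lies in $\operatorname{ri}(X')$. Hence there is $\delta>0$ such that all points of $\operatorname{aff}(X')\cap B(\xi',\delta)$ lie in $X'$ and satisfy $g_i-\ell_i\le-\delta$ for the nonaffine $g_i$.

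Let $\xi\in X'$ with $r(\xi)>0$. Hoffman's theorem [7] bounds the distance to the solution set of a consistent finite linear system by a constant times the largest violation. It gives a point $\xi_1\in\operatorname{aff}(X')$ which satisfies $g_i\le\ell_i$ for the affine $g_i$ and $|\xi_1-\xi|\le Cr(\xi)$, with $C\ge1$ independent of $\xi$. For $s=Cr(\xi)/\delta$ put
$$\xi_2=\frac{\xi_1+s\xi'}{1+s}=\frac{\xi+s\big(\xi'+(\xi_1-\xi)/s\big)}{1+s}.$$
By the first expression, $\xi_2$ satisfies the affine inequalities. By the second, it lies in $X'$ and satisfies the other ones. Thus $\xi_2\in C(y^*)$ and $|\xi_2-\xi|\le s(|\xi'-\xi|+\delta)$.

Fix an integer $R\ge|\xi_0|$. Since $f$ is Lipschitz and $\pi(C(y^*))\subseteq\operatorname{epi}(f)$, the error bound implies that, for all sufficiently small $\theta>0$,
$$F(z,t,u)\ge\ell(z,t,u)+\theta(f(z)-t)\quad\text{on }B(0,R),$$
with equality at $\xi_0$. Let $(p,\tau_0,y)$ be the gradient of $\ell$, and choose such a $\theta$ with $\tau=\tau_0-\theta$ rational. Subtracting $\tau t$, we obtain (6) for the lower semicontinuous hull $G_{R,\tau}$ of
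$$(z,u)\mapsto\inf\{F(z,t,u)-\tau t:\ (z,t,u)\in B(0,R)\}.$$
This function is proper and convex, and its domain is bounded.

For fixed $R,\tau$ and an integer $N$, the tuples $(z_0,u_0,p,y,\theta)$ with $z_0\in[0,1]^d$ which satisfy the stated conditions for $G_{R,\tau}$ form a compact set, by lower semicontinuity. The projections of these countably many sets cover $[0,1]^d$. By Baire's theorem one projection contains a cube $I$. The lexicographically smallest tuple over each $z_0\in I$ gives a Borel map. □

For $\alpha>0$ we use a function of Weierstrass type. To treat the case of equality in (2), we make its building block strongly convex on a set which meets every line.

**Lemma 4.2** Let $0<\alpha<1$. There are $f\in\mathcal C_\alpha$, an open $\mathbb Z^d$-periodic set $E\subseteq\mathbb R^d$ meeting every line, a number $\rho\in(0,1]$ and a sequence $\varepsilon_j\downarrow0$ such that
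$$f(z+e)-f(z)-\nabla f(z)^Te\ge\tfrac12\rho^2\varepsilon_j^{1+\alpha}\quad\text{for }z\in\varepsilon_jE,\ |e|=\rho\varepsilon_j.\tag{7}$$

**Proof.** For $\eta>0$, the set
$$E_\eta=\big\{z:\ \big|d-|z-l|^2\big|>\eta\ \text{ for all }l\in\mathbb Z^d\big\}$$
is open and periodic. A segment meets each sphere $|z-l|^2=d$ at most twice, so every unit segment meets some $E_\eta$. The space of unit segments modulo $\mathbb Z^d$ is compact. Hence, for some $\eta$, the set $E=E_{2\eta}$ meets all of them.

Take a smooth function $\chi$ with $\chi(s)=\max\{s,0\}$ for $|s|\ge\eta$, and put
$$\psi(z)=-\sum_{l\in\mathbb Z^d}\chi(d-|z-l|^2).$$
This function is smooth and periodic. Every $z$ satisfies $|z-l|^2<d$ for some $l$, so the eigenvalues of $\nabla^2\psi$ are at least $2$ on $E_\eta$. Choose $\rho\in(0,1]$ with $E+B(0,\rho)\subseteq E_\eta$.

For small $\lambda>0$ let $\varepsilon_j=\lambda^j$ and
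$$f(z)=\sum_{j\ge0}\varepsilon_j^{1+\alpha}\psi(z/\varepsilon_j).$$
Its gradient is bounded, and
$$|\nabla f(z+e)-\nabla f(z)|\le C\sum_j\varepsilon_j^\alpha\min\{1,|e|/\varepsilon_j\}\le C'|e|^\alpha.$$
The $j$-th term contributes at least $\rho^2\varepsilon_j^{1+\alpha}$ to the left-hand side of (7). In absolute value, the $i$-th term contributes at most $C\varepsilon_j^{1+\alpha}\lambda^{(j-i)(1-\alpha)}$ if $i<j$, and at most $C\varepsilon_j^{1+\alpha}\lambda^{(i-j)\alpha}$ if $i>j$. Here $C$ depends only on $\psi$, so (7) holds for small $\lambda$. □

**Theorem 4.3** For every $0\le\alpha<1$ there is $f\in\mathcal C_\alpha$ such that no set satisfying (5) has a qualified lift with $k\le2d(1-\alpha)/(1+\alpha)$ auxiliary variables.

**Proof.** We choose $f$ below and suppose that such a lift exists. With the data of Lemma 4.1 at $z_0\in I$, the function
$$\gamma(z)=\inf_u\{G(z,u)-y^T(u-u_0)\}-G(z_0,u_0)-p^T(z-z_0)$$
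is convex, vanishes at $z_0$ and satisfies $\gamma\ge\theta(f-f(z_0))$.

*The case $\alpha=0$.* Consider the complete metric space of bounded $1$-Lipschitz functions on $\mathbb R^d$, with the uniform distance. For $z\in\mathbb Q^d$ and $j\ge1$, the functions satisfying
$$\min_{|e|=r}f(z+e)>f(z)+r/2\quad\text{for some }r\in(0,1/j)$$
form an open set. This set is dense, because $\min\{f,f(z)-\delta+|\cdot-z|\}$ belongs to it and is within $\delta$ of $f$. By Baire's theorem we can choose $f$ in all these sets.

For rational $z_0\in I$, convexity now gives $\gamma(z)\ge c|z-z_0|$ for all $z$, where $c=1/(2N)$. That is,
$$G(z,u)\ge G(z_0,u_0)+p^T(z-z_0)+y^T(u-u_0)+c|z-z_0|.$$
Passing to limits and using lower semicontinuity, we obtain bounded data $(u_0,p,y)$ with this property for every $z_0\in I$. Adding the inequalities for two points gives
$$2c|z_0-z_0'|\le(p-p')^T(z_0-z_0')+(y-y')^T(u_0-u_0').$$
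Split $I$ into finitely many parts on each of which $|p-p'|\le c$. On each part, Minty's variable $w=y+u_0\in\mathbb R^k\subseteq\mathbb R^{2d}$ satisfies
$$c|z_0-z_0'|\le\tfrac14|w-w'|^2.$$
Thus $z_0$ is a function of $w$ to which Lemma 2.3 applies. Every part has measure zero, which is impossible.

*The case $0<\alpha<1$.* Take $f$ from Lemma 4.2. The assumption on $k$ means that
$$\beta:=\alpha d+\tfrac12k(1+\alpha)\le d.$$

*Step 1. Passing to the conjugate.* Let $H$ be the conjugate of $\widetilde G(z,u)=G(z,u)+\frac12|u|^2$. It is real-valued and convex. Its gradient with respect to the second argument $w\in\mathbb R^k$ is $1$-Lipschitz in $w$, because $H$ is, in this argument, the conjugate of a $1$-strongly convex function.

For $z_0\in I$ put
$$\zeta(z_0)=(p+\theta\nabla f(z_0),\ y+u_0),\qquad\widetilde\gamma(z)=\gamma(z)-\theta\nabla f(z_0)^T(z-z_0).$$
The convex function $\widetilde\gamma$ vanishes at $z_0$ and is at least $-o(|z-z_0|)$, so it is nonnegative. Moreover,
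$$\widetilde G(z,u)\ge\widetilde G(z_0,u_0)+\zeta(z_0)^T(z-z_0,u-u_0)+\widetilde\gamma(z)+\tfrac12|u-u_0|^2.$$
In particular, $(z_0,u_0)\in\partial H(\zeta(z_0))$.

If $z_0\in\varepsilon_jE$, then (7) and convexity give $\widetilde\gamma(z)\ge c\varepsilon_j^\alpha|z-z_0|$ for $|z-z_0|\ge\rho\varepsilon_j$, where now $c=\rho/(2N)$. Taking conjugates, we obtain
$$0\le H(\zeta(z_0)+(a,b))-H(\zeta(z_0))-z_0^Ta-u_0^Tb\le\varepsilon_j|a|+\tfrac12|b|^2\tag{8}$$
for $|a|\le c\varepsilon_j^\alpha$ and all $b\in\mathbb R^k$.

*Step 2. A covering argument.* Let $A$ be the set of points of $I$ which lie in infinitely many $\varepsilon_jE$. For large $j$ the measures of the sets $I\cap\varepsilon_jE$ are bounded away from zero, so $\operatorname{vol}A>0$. Let $\nu$ be the image under $\zeta$ of the Lebesgue measure on $A$. It is a nonzero measure with bounded support.

Equip $\mathbb R^d\times\mathbb R^k$ with the translation-invariant metric given by $\max\{|a|,|b|^{2\alpha/(1+\alpha)}\}$, and call its balls *boxes*. The volume of a box of radius $r$ is a constant times $r^{\beta/\alpha}$. Thus the Lebesgue measure is doubling, and the $5r$-covering lemma and Lebesgue's differentiation theorem hold for boxes [6, Theorems 1.2 and 1.8].

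Let $z_0\in A\cap\varepsilon_jE$, and suppose $\zeta(z)$ lies in the box of radius $r=c\varepsilon_j^\alpha/2$ about $\zeta(z_0)$. At the corresponding point $(a,b)$, the vector $z-z_0$ is a subgradient with respect to $a$ of the middle expression in (8). Moving $a$ by $r$ in the direction of this vector gives $r|z-z_0|\le2\varepsilon_j^{1+\alpha}$. Hence $|z-z_0|\le4\varepsilon_j/c$, and the box has $\nu$-measure at most $Cr^{d/\alpha}$.

Every point of $\zeta(A)$ is the centre of arbitrarily small boxes with this property. For a bounded open set $O$ and $r_0>0$, the $5r$-covering lemma therefore yields
$$\nu(O)\le C\,r_0^{(d-\beta)/\alpha}\operatorname{vol}O.$$
If $\beta<d$, this forces $\nu=0$, a contradiction. We are left with $\beta=d$. Then $k\ge1$, and $\nu$ has a density $\varrho$.

*Step 3. Rescaling when $\beta=d$.* Choose $z_0\in A$ such that $\zeta_0=\zeta(z_0)$ is a Lebesgue point, with respect to boxes, of both $\varrho$ and the bounded matrix function $\nabla_w^2H$, and such that $\varrho(\zeta_0)>0$. We keep only indices $j$ with $z_0\in\varepsilon_jE$, and pass to a subsequence along which $z_0/\varepsilon_j$ converges modulo $\mathbb Z^d$ to some $s$. Put
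$$T_j(a,b)=\zeta_0+(\varepsilon_j^\alpha a,\ \varepsilon_j^{(1+\alpha)/2}b),$$
$$H_j(a,b)=\varepsilon_j^{-1-\alpha}\big[H(T_j(a,b))-H(\zeta_0)-(z_0,u_0)^T(T_j(a,b)-\zeta_0)\big].$$
The functions $H_j$ are convex and nonnegative.

If $T_j(a,b)=\zeta(z)$ with $z\in A$, we call $(z-z_0)/\varepsilon_j$ a *$j$-label* of $(a,b)$. It is the first component of a subgradient of $H_j$ at $(a,b)$. Since $\beta=d$, the $j$-labels of the points of a compact set $V$ fill a set of measure
$$\varepsilon_j^{-d}\nu(T_jV)\longrightarrow\varrho(\zeta_0)\operatorname{vol}V.\tag{9}$$

Pass to a subsequence such that $H_j(a,0)$ converges in $[0,+\infty]$ for all rational $a$. Let $\Omega$ be the interior of the convex hull of those rational $a$ for which the limit is finite. By (8), $0\in\Omega$. Since
$$H_j(a,b)+H_j(a,-b)\le2H_j(a,0)+|b|^2,$$
the $H_j$ are locally uniformly bounded on $\Omega\times\mathbb R^k$. A further subsequence converges there locally uniformly to a convex function $H_\infty$ [15, Theorem 10.9].

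By the choice of $\zeta_0$, the matrices $\nabla_b^2H_j$ converge in $L^1_{\rm loc}$ to a constant matrix $Q$. Hence
$$H_\infty(a,b)=\tfrac12b^TQb+\omega(a)^Tb+\Lambda(a),$$
where $\Lambda$ is convex. The right-hand side is convex in $a$ for all $b\in\mathbb R^k$, which forces $\omega$ to be affine. Denote its linear part by $M$.

The labels of points converging to $(a,b)\in\Omega\times\mathbb R^k$ are bounded and accumulate only in $M^Tb+\partial\Lambda(a)$ [15, Theorem 24.5]. Thus (9) implies, for every compact $V\subseteq\Omega\times\mathbb R^k$,
$$\varrho(\zeta_0)\operatorname{vol}V\le\operatorname{vol}\bigcup_{(a,b)\in V}\big(M^Tb+\partial\Lambda(a)\big).\tag{10}$$

*Step 4. The contradiction.* If $M=0$, then (10) fails for $V=B(0,c/2)\times B(0,R)$ with large $R$. Hence $M\ne0$.

Let $a\in\Omega$ be a point where $\Lambda$ is differentiable. Since $E$ meets every line, there is $b$ with
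$$s+M^Tb+\nabla\Lambda(a)\in E.$$
By (9) there are points $(a_j,b_j)\to(a,b)$ having $j$-labels $(z_j-z_0)/\varepsilon_j$. These labels converge to $M^Tb+\nabla\Lambda(a)$. As $E$ is open and periodic, $z_j\in\varepsilon_jE$ for large $j$.

We may therefore apply (8) at $z_j$. After rescaling, it says that at $(a_j+a',b_j+b')$, with $|a'|\le c$, the function $H_j$ exceeds a supporting affine function taken at $(a_j,b_j)$ by at most $|a'|+\frac12|b'|^2$. These affine functions have bounded coefficients. Taking $b'=-b_j$ shows that the open ball of radius $c$ about $a$ lies in $\Omega$. Taking $b'=0$ gives
$$0\le\Lambda(a+a')-\Lambda(a)-\nabla\Lambda(a)^Ta'\le|a'|\quad\text{for }|a'|<c.$$

The points of differentiability are dense in $\Omega$, so $\Omega=\mathbb R^d$. By the last inequality, all subgradients of $\Lambda$ on $B(a,c/2)$ are within $2$ of $\nabla\Lambda(a)$. Chaining such balls, we see that the subgradients of $\Lambda$ grow at most linearly.

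For $V=B(0,R)\times B(0,R)$, the right-hand side of (10) is thus $O(R^d)$. The left-hand side is a positive constant times $R^{d+k}$. Since $k\ge1$, this is impossible for large $R$. □

## 5 Representation results based on DC systems

The two preceding sections lead to our main results.

**Theorem 5.1** For a nonempty compact set $S\subseteq\mathbb R^n$, $n\ge2$, the following statements are equivalent:

(i) $S$ has a Slater lift;

(ii) $S$ has connected interior and the cone property;

(iii) $S$ has a Slater lift with one inequality and $2n-1$ auxiliary variables.

**Proof.** "$(i)\Rightarrow(ii)$" The set $Y_0=\prod_i\partial h_i(X)$ is compact. On $\partial h_i(X)$ the function $h_i^*$ equals the continuous function $(h_i)_X^*$. For $y^*\in Y_0$, a small ball about a strictly feasible interior point therefore lies in $C(\bar y^*)$ for all nearby $\bar y^*\in Y_0$. By compactness, all the sets $C(y^*)$, $y^*\in Y_0$, contain balls of one fixed radius.

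Their projections are convex subsets of $S$ which cover $S$ and contain balls of the same radius. Joining a point to such a ball and using the boundedness of $S$, we obtain the cone property.

For $y^*\in\prod_i\operatorname{dom}(h_i^*)$ put
$$O(y^*)=\pi\{\xi\in\operatorname{int}(X):g_i(\xi)<\ell_i(\xi),\ i=1,\dots,m\}.$$
This set is nonempty, open, convex and dense in $\pi(C(y^*))$.Each $h_i^*$ is continuous on every segment in its domain [15, Theorem 10.2]. Along a segment of parameters, a point of $O(y^*)$ thus remains in $O(\bar y^*)$ for nearby $\bar y^*$. Since the parameter set is convex, $O=\bigcup_{y^*}O(y^*)$ is connected. By (1), $O\subseteq\operatorname{int}(S)\subseteq\operatorname{cl}(O)$, so $\operatorname{int}(S)$ is connected.

"$(ii)\Rightarrow(iii)$" Apply Theorem 3.4 with $\alpha=0$ and $k=2d+1$.

"$(iii)\Rightarrow(i)$" This is immediate. □

**Theorem 5.2** Let $n\ge2$, $0\le\alpha\le1$ and $k\ge0$. The following statements are equivalent:

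(i) every $\alpha$-domain in $\mathbb R^n$ has a Slater lift with one inequality and $k$ auxiliary variables;

(ii) every $\alpha$-domain in $\mathbb R^n$ has a qualified lift with $k$ auxiliary variables;

(iii) $k>2(n-1)(1-\alpha)/(1+\alpha)$.

In particular, the number $2n-1$ in Theorem 5.1 cannot be lowered.

**Proof.** "$(i)\Rightarrow(ii)$" Every Slater lift is a qualified lift.

"$(ii)\Rightarrow(iii)$" Let first $\alpha<1$. Take $f$ from Theorem 4.3 and a smooth convex body $S_0\subseteq\{t\ge0\}$ containing $[0,1]^d\times\{0\}$. The set
$$S=\{(z,t):(z,t-f(z))\in S_0\}$$
satisfies (5). It is an $\alpha$-domain by the implicit function theorem. For $\alpha=0$ one uses its Lipschitz version, solving for $t$ where the normal of $S_0$ is not horizontal, and in the direction of that normal otherwise. Theorem 4.3 now gives (iii).

For $\alpha=1$ we must exclude $k=0$. Suppose the shell $\{1\le|x|\le2\}$ has a qualified lift without auxiliary variables. By convexity, $X$ and the domains of all $g_i,h_i$ contain $B(0,2)$. Some $g_i-h_i$ is positive at $0$, and it is nonpositive on the unit sphere. It therefore has a positive local maximum at a point $\bar x$ with $|\bar x|<1$.

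Take $y_i^*\in\partial g_i(\bar x)$. Near $\bar x$ we have
$$h_i(x)-h_i(\bar x)\ge g_i(x)-g_i(\bar x)\ge(x-\bar x)^Ty_i^*,$$
so $y_i^*\in\partial h_i(\bar x)$. It follows that $g_i-\ell_i\ge g_i(\bar x)-h_i(\bar x)>0$ everywhere, contrary to the qualification.

"$(iii)\Rightarrow(i)$" For $\alpha<1$ this is Theorem 3.4. For $\alpha=1$ apply that theorem with an exponent sufficiently close to $1$. □

The Farkas-type theorem of [4] now applies to every set characterized in Theorem 5.1.

**Corollary 5.3** Let $S\subseteq\mathbb R^n$ be nonempty and compact, with connected interior and the cone property. There are a convex body $X\subseteq\mathbb R^{3n-1}$ and real-valued convex functions $g_1,h_1$ such that, for all convex $g,h:\mathbb R^n\to\mathbb R$, the following statements are equivalent:

(i) $x\in S\Rightarrow g(x)-h(x)\ge0$;

(ii) for all $x^*\in\operatorname{dom}(h^*)$ and $y^*\in\operatorname{dom}(h_1^*)$ there are $p\in\mathbb R^n$ and $q\ge0$ with
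$$h^*(x^*)+qh_1^*(y^*)-g^*(p)-(qg_1)_X^*\big((x^*-p,0)+qy^*\big)\ge0.$$

**Proof.** Apply [4, Theorem 4.1] to the lift in Theorem 5.1(iii) and to $g\circ\pi-h\circ\pi$. The conjugates of $g\circ\pi$ and $h\circ\pi$ equal $g^*$ and $h^*$ on $\mathbb R^n\times\{0\}$ and are $+\infty$ elsewhere. □

## 6 Special cases

### 6.1 The case $k=1$

Without auxiliary variables even a spherical shell is excluded. Theorem 5.2 shows that, for sufficiently regular connected domains, one variable removes all topological restrictions.

**Theorem 6.1** Every $\alpha$-domain in $\mathbb R^n$ has a qualified lift with one auxiliary variable if and only if
$$\alpha>\frac{2n-3}{2n-1}.$$

### 6.2 The case $n=2$

In the plane, Theorem 5.2 takes the following form.

**Theorem 6.2** The least number of auxiliary variables with which all planar $\alpha$-domains have qualified lifts is $1$ for $1/3<\alpha\le1$, is $2$ for $0<\alpha\le1/3$, and is $3$ for Lipschitz domains.

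### 6.3 The case of an epigraph

For epigraphs we obtain a statement in which no qualification appears.

**Theorem 6.3** Let $d\ge1$ and $0\le\alpha<1$. The following statements are equivalent:

(i) for every $f\in\mathcal C_\alpha$ there are a convex set $U\subseteq\mathbb R^k$ and convex functions $g,h:\mathbb R^{d+k}\to\mathbb R$ such that
$$f(z)=\min_{u\in U}\{g(z,u)-h(z,u)\}\quad\text{for all }z\in[0,1]^d,$$
the minimum being attained;

(ii) $k>2d(1-\alpha)/(1+\alpha)$.

If (ii) holds, $U$ can be taken to be a fixed ball and $g$ a positive multiple of a fixed function, both independent of $f$.

**Proof.** "$(i)\Rightarrow(ii)$" Take $f$ from Theorem 4.3 and consider the system
$$(z,t,u)\in[0,1]^d\times\mathbb R\times U,\qquad\big(g(z,u)-t\big)-h(z,u)\le0.$$
Every linearization holds strictly at a relative interior point with $t$ large. The system is therefore a qualified lift of a set satisfying (5), and Theorem 4.3 gives (ii).

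"$(ii)\Rightarrow(i)$" In Theorem 3.2 take $I=[0,1]^d$, $g=LG$ and $h=\sup_{z_0\in I}\ell_{z_0}$. □

## 7 Conclusions

We have determined which sets can be described, with auxiliary variables, by real-valued DC systems on convex bodies all of whose linearizations satisfy Slater's condition. We have also found the exact number of auxiliary variables for Lipschitz and $C^{1,\alpha}$ domains.

For $\alpha<1$, the lower bound uses the qualification only at subgradients taken at feasible points. For these classes, neither weakening the hypothesis in this way nor allowing more inequalities saves a variable.

Theorem 5.1 concerns Slater lifts only. General qualified lifts also describe sets without the cone property, such as lower-dimensional polytopes, and we have not characterized that larger class.
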